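# A Short Proof of Consistency for Sparsity-Corrected Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Zhang proposed HINTS, a regularized tensor power iteration that clusters the layers of a multi-layer network when their densities differ. Analyses of such iterations rest on a bound for an incoherent norm of the noise tensor, which has so far been proved by discretization and counting. We obtain this bound in a few lines: duality turns the incoherence constraint into a sum of absolute values, and the contraction principle reduces that sum to the norm of one random matrix. This gives short proofs of the convergence and clustering theorems for HINTS, with the same or better rates and with growing ranks allowed. The signal condition also weakens. For $L\le N$ layers of density $\rho$ on $N$ nodes and bounded structural parameters, linear convergence needs $\rho LN\ge C\log N$ in place of $\rho LN\gtrsim\log^4N$.

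**Keywords:** Contraction principle, Incoherent tensor norm, Mixture multi-layer stochastic block model, Power iteration

## 1 Introduction

A multi-layer network records several kinds of edges on one set of nodes. In the mixture model of Jing et al. (2021), the layers fall into groups, and each group has its own block structure. Wang, Li and Zhang (2026), cited below as WLZ, let the density also vary within a group. Their method HINTS combines the regularized power iteration of Ke et al. (2019) and Jing et al. (2021) with the ratio normalization of Jin (2015). Their main results are linear convergence of the iteration and consistency of layer clustering, from which they deduce consistency of community detection.

The difficulty is that the iterates depend on the data, so the noise must be controlled uniformly over them. Sharp bounds for the ordinary spectral norm of a sparse tensor are known (Zhou and Zhu, 2026), but they do not suffice. That norm is at least of constant order, while the signal here may tend to zero.

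The established remedy is the incoherent norm of Yuan and Zhang (2017), in which one test vector must have small coordinates. It was bounded for network data by Ke et al. (2019, Theorem 5) and Jing et al. (2021, Theorem 1). The latter proof splits test vectors into dyadic levels, counts their supports and controls the number of edges on each fiber. Later work reuses or adapts this argument (Lyu et al., 2023; Pensky, 2025). WLZ state that they also work through the incoherent norm. Their proofs are in a supplement that we have not seen, and we use none of their results.

Our proof needs no discretization. If $X_1,X_2,\ldots$ are the independent slices of a noise tensor, then
$$
\sup_{\|y\|_\infty\le1}\Big\|\sum_jy_jX_j\Big\|=\sup_{\|x\|=\|z\|=1}\sum_j|x^\top X_jz|.
$$
Symmetrization and contraction remove the absolute values. What remains is the matrix $\sum_j\varepsilon_jX_j$ with random signs, which the matrix Bernstein inequality controls. This treatment of absolute values is classical, and we follow Plan and Vershynin (2014, Lemma 2.1), who use it for Gaussian embeddings into $\ell_1$. We know of no earlier use for incoherent tensor norms. The split of each update into signal, oracle noise and remainder is the standard one (Zhang and Xia, 2018; Ke et al., 2019; Jing et al., 2021).

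The paper makes three contributions.

(1) It replaces the combinatorial bound on the incoherent norm by the argument above, which also saves logarithmic factors.

(2) It proves linear convergence using this norm in a node mode only. The constants do not depend on the ranks or on the spread of the densities.

(3) It proves consistency of layer clustering with a rate from which the spectral gap has disappeared.

Section 2 recalls the model and the algorithm, and Section 3 states the results. Section 4 shows that two conditions left implicit in the statements of WLZ cannot be omitted. Section 5 concludes. All proofs are in the Supplementary Materials below.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to\infty}$ for the operator norm, the Frobenius norm and the largest row norm. The mode-$k$ unfolding is $\mathbb M_k$, and the mode-$k$ product is $\times_k$. Let $\operatorname d(X',X)=\min_O\|X'-XO\|$ over orthogonal $O$. Put $n=L\vee N$. Limits are taken as $n\to\infty$, and $a\gg a'$ means $a'/a\to0$.

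## 2 Methodology

### 2.1 SH-MMSBM and Low-Rank Representation

In the sparsity heterogeneous mixture multi-layer stochastic block model (SH-MMSBM), layer $l\in[L]$ has a label $g_l\in[M]$ and a density $\rho_l\in(0,1)$. Group $m$ has $L_m$ layers, a membership matrix $Z_m\in\{0,1\}^{N\times K_m}$ with labels $c^{(m)}$, and a symmetric matrix $B_0^{(m)}\in[0,1]^{K_m\times K_m}$. We condition on all memberships.

The adjacency tensor $\mathcal A\in\{0,1\}^{N\times N\times L}$ has symmetric layers and independent entries for $i\le j$. Its mean $\mathcal P$ is given by
$$
\mathcal P_{:,:,l}=\rho_l\Omega_{g_l},\qquad \Omega_m=Z_mB_0^{(m)}Z_m^\top .
$$
Put $\mathcal E=\mathcal A-\mathcal P$. The distinct rows of $\mathring Z=[Z_1,\ldots,Z_M]$ define $\mathring K$ global communities, with labels $c$. Let $r=\operatorname{rank}\mathring Z$.

As in WLZ, $\mathcal P$ has Tucker rank $(r,r,M)$, so $M\le r^2$. Write
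$$
\mathcal P=\mathcal C\times_1U\times_2U\times_3W,
$$
where $U$ and $W$ contain the ordered left singular vectors of $\mathbb M_1(\mathcal P)$ and $\mathbb M_3(\mathcal P)$. Denote their rows, as column vectors, by $u_i$ and $w_l$, and their largest row norms by $\delta_U$ and $\delta_W$.

The matrix $U$ spans the column space of $\mathring Z$. Let $\gamma_m=\sum_{g_l=m}\rho_l^2$. Since row $l$ of $\mathbb M_3(\mathcal P)$ is $\rho_l\operatorname{vec}(\Omega_{g_l})^\top$, there is an orthonormal basis $h_1,\ldots,h_M$ of $\mathbb R^M$ with
$$
w_l=\omega_lh_{g_l},\qquad \omega_l=\rho_l\gamma_{g_l}^{-1/2}. \tag{2.1}
$$
Hence the oracle ratios $S_l=W_{l,2:M}/W_{l1}$ depend only on $g_l$.

Let $\sigma_1\ge\cdots\ge\sigma_M$ be the singular values of $\mathbb M_3(\mathcal C)$. The signal strengths are
$$
\lambda_U=\sigma_r(\mathbb M_1(\mathcal C)),\qquad\lambda_W=\sigma_M,\qquad\lambda=\lambda_U\wedge\lambda_W .
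$$

### 2.2 Sparsity-Corrected Tensor Clustering

Given a matrix $X$ and a threshold $\delta$, let $\bar X$ be obtained by shrinking each row longer than $\delta$ to length $\delta$. Set $\operatorname{Reg}(X,\delta)=\bar X(\bar X^\top\bar X)^{-1/2}$. HINTS starts from $\hat U^{(0)},\hat W^{(0)}$ with orthonormal columns. At step $t$ it forms
$$
Y_U=\mathbb M_1(\mathcal A\times_2\hat U^{(t-1)\top}\times_3\hat W^{(t-1)\top}),\qquad
Y_W=\mathbb M_3(\mathcal A\times_1\hat U^{(t-1)\top}\times_2\hat U^{(t-1)\top}).
$$
It takes their top $r$ and top $M$ left singular vectors $\tilde U$ and $\tilde W$, and sets
$$
\hat U^{(t)}=\operatorname{Reg}(\tilde U,\hat\delta_U),\qquad \hat W^{(t)}=\operatorname{Reg}(\tilde W,\hat\delta_W).
$$

From the last iterate $\hat W$, it computes three sets of labels.

1. Project each ratio $\hat W_{l,2:M}/\hat W_{l1}$ onto the ball of radius $\sqrt{M\log L}$, giving $\hat S_l$. Apply $K$-means to these points to get $\hat g$.
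2. Apply $K$-means to the rows of the top $K_m$ singular vectors of $\sum_{\hat g_l=m}\mathcal A_{:,:,l}$ to get $\hat c^{(m)}$.
3. Group the nodes by their patterns $(\hat c_i^{(1)},\ldots,\hat c_i^{(M)})$. If there are more than $\mathring K$ groups, keep the $\mathring K$ largest and merge the others into them. This gives $\hat c$; the merging rule will not matter.

Here $K$-means refers to a global minimizer.

WLZ describe $\operatorname{Reg}$ as the left singular matrix of $\bar X$. This does not determine a basis, since all singular values equal one when no row is shrunk. The basis is irrelevant to Theorem 3.1, but the ratios require a choice. Ours returns $\tilde W$ itself when no row is shrunk.

The thresholds and the start may depend on the data. For a fixed $c_0\ge1$, we take
$$
\delta_U\le\hat\delta_U\le c_0\kappa\sqrt{r/N},\qquad \hat\delta_W\ge\delta_W,\qquad\|\hat U^{(0)}\|_{2\to\infty}\le2c_0\kappa\sqrt{r/N}, \tag{2.2}
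$$
with $\kappa$ as in Assumption 1 below. This covers the thresholds $\delta_U,\delta_W$ that are the input to Algorithm 1 of WLZ, and their degree-based surrogates whenever these lie in the stated range. The last inequality says that the start is regularized like every later iterate, as in Ke et al. (2019) and Jing et al. (2021). Without it the convergence theorem is false (Example 1).

## 3 Theoretical Results

### 3.1 Assumptions and Propositions

Both assumptions are those of WLZ. Let $\mathring Z=U_Z\Lambda_ZV_Z^\top$ be the compact singular value decomposition, and let $V_m$ be the block of rows of $V_Z$ belonging to $Z_m$.

**Assumption 1.** There are constants $b>0$ and $\kappa\ge1$ with the following properties.

1. Every unfolding of the tensor $\mathring{\mathcal B}_0$ with slices $V_m^\top B_0^{(m)}V_m$ has least nonzero singular value at least $b$.
2. $\sigma_1(\mathring Z)\le\kappa\sigma_r(\mathring Z)$.

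**Assumption 2.** $\gamma_{\min}\asymp\gamma_{\max}$ and $L_{\min}\asymp L_{\max}\asymp L/M$.

Put $\eta=\sqrt{n\rho_{\max}\log n}$ and $\tau=\rho_{\max}/\rho_{\min}$. The noise level of WLZ is
$$
\nu_1=\Big(\delta_U\sqrt{r\rho_{\max}}+\Big\{\sum_l\rho_l(\delta_U^2\vee\|w_l\|^2)\Big\}^{1/2}\Big)\sqrt{N\log n}+\delta_U(\delta_U\vee\delta_W)\log n .
$$

**Proposition 3.1.** *Under Assumption 1,*
$$
\lambda\ge\frac{bMN\sqrt{\gamma_{\min}}}{\kappa^2r},\qquad\sqrt{\frac rN}\le\delta_U\le\kappa\sqrt{\frac rN},\qquad\sqrt{\frac ML}\le\delta_W\le\frac{N\rho_{\max}}\lambda .
$$
*If also $\lambda\ge\kappa r\eta$, then*
$$
\log n\le\sqrt N\eta,\quad \delta_U^2\log n\le\frac{\kappa\eta}{\sqrt n},\quad\delta_W\log n\le\eta,\quad\nu_1\le5\kappa\sqrt{r\vee M}\,\eta .
$$

These facts are elementary, and the bounds on $\lambda$ and $\delta_U$ also appear in WLZ. The next proposition is the key estimate. For a three-way tensor $\mathcal X$, define
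$$
\Theta(\mathcal X)=\sup_{\|y\|_\infty\le1}\Big\|\sum_jy_j\mathcal X_{:,j,:}\Big\| .
$$

**Proposition 3.2.** *With probability at least $1-2n^{-5}$, $\ \Theta(\mathcal E)\lesssim\sqrt N\eta+\log n$.*

The mode-2 incoherent norm at level $\delta$ is at most $\delta\,\Theta(\mathcal E)$, so this bounds it at all levels at once.

### 3.2 Main Theorems

Let $d_t=\operatorname d(\hat U^{(t)},U)\vee\operatorname d(\hat W^{(t)},W)$.

**Theorem 3.1 (Linear convergence of tensor decomposition).** *There are constants $C_0,C$, depending only on $c_0$, for which the following holds. Suppose that Assumption 1 and (2.2) hold, that $d_0\le1/4$, and that*
$$
\lambda\ge C_0\,\kappa r\sqrt{r\vee M}\,\eta . \tag{3.1}
$$
*Then, with probability $1-O(n^{-4})$,*
$$
d_t\le\tfrac12d_{t-1}+C\nu_1/\lambda\qquad\text{for all }t\ge1 .
$$
*In particular, $d_t\lesssim\nu_1/\lambda$ for $t\ge\log_2(\lambda/\nu_1)$.*

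This contains Theorem 3.1 of WLZ, which assumes
$$
N\Big(\frac{\gamma_{\min}L_{\min}}{\rho_{\max}nL}\Big)^{1/2}\gtrsim\frac{\kappa^4r^{5/2}\log(\kappa r)}{b\sqrt M}\log^2n . \tag{3.2}
$$
(In the degenerate case $r=1$, we read $\log(\kappa r)$ as at least one.) By Proposition 3.1 and $L\ge ML_{\min}$, condition (3.2) gives
$$
\lambda\gtrsim\kappa^2r^{3/2}M\eta\log^{3/2}n, \tag{3.3}
$$
which implies (3.1) for large $n$. For $L\le N$, comparable densities, balanced groups and bounded $r,M$, condition (3.1) holds once $\rho_{\max}LN\ge C'\log N$.

**Theorem 3.2 (Consistency of layer clustering).** *Suppose that the conditions of Theorem 3.1 and Assumption 2 hold, that $\max_l\|S_l\|\lesssim\sqrt M$, and that*
$$
\lambda\gg\tau rM\nu_1\sqrt{\log L},\qquad\sigma_1-\sigma_2\gg\nu_1\sqrt M . \tag{3.4}
$$
*After any $t\ge\log_2(\lambda/\nu_1)$ iterations, with probability $1-O(n^{-4})$,*
$$
\operatorname{err}(g,\hat g)\le\operatorname{err}_L:=C\,\frac{\rho_{\max}^2\nu_1^2}{\rho_{\min}^2\sigma_M^2}.
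$$
*Here $\operatorname{err}$ is the fraction of wrong labels under the best permutation, and $C$ depends only on $c_0$ and the constants implicit in the hypotheses.*

Theorem 3.2 of WLZ has the larger bound with $\min\{\sigma_M^2,(\sigma_1-\sigma_2)^2\}$ in the denominator. It assumes (3.2) with the right side multiplied by $\tau\sqrt{M\log L}$, and $\sigma_1-\sigma_2\gg\nu_1\sqrt{M\log L}$. Multiplying the right side of (3.3) by the same factor and using $\nu_1\le5\kappa\sqrt{rM}\eta$ shows that these conditions imply (3.4).

WLZ assert the bound $\|S_l\|\lesssim\sqrt M$ after their equation (2.3). It does not follow from their listed conditions, and without it the algorithm can be undefined (Example 2), so we state it as a hypothesis. Under Assumption 2 it holds, for instance, when all the inner products $\langle\Omega_m,\Omega_{m'}\rangle$ are comparable. Indeed, $(h_{m1})_m$ is then, up to sign, the Perron vector of the matrix $(\sqrt{\gamma_m\gamma_{m'}}\langle\Omega_m,\Omega_{m'}\rangle)$, so its entries are comparable.

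For community detection, let $\bar\rho_m$ be the mean density in group $m$. Let $N^{(m)}_{\min}$ and $N^{(m)}_{\max}$ be its extreme community sizes. We take $B_0^{(m)}$ nonsingular, as clustering on $K_m$ singular vectors presupposes. Put
$$
\beta_m^2=M^2\operatorname{err}_L^2\Big\{\frac{\rho_{\max}}{\bar\rho_m}+\frac{\log n}{\bar\rho_mN}\Big\}^2+\frac{\log n}{\bar\rho_mL_mN},\qquad
R_m=\frac{K_mN^{(m)}_{\max}N^2\beta_m^2}{(N^{(m)}_{\min})^3\sigma_{\min}^2(B_0^{(m)})}.
$$

**Theorem 3.3 (Consistency of community detection).** *Under the conditions of Theorem 3.2, with probability $1-O(n^{-4})$,*
$$
\operatorname{err}(c^{(m)},\hat c^{(m)})\lesssim R_m\quad(m\in[M]),\qquad\operatorname{err}(c,\hat c)\lesssim\sum_mR_m .
$$

Since $L_m\asymp L/M$, these give both bounds in Theorem 3.3 of WLZ. The three further conditions imposed there are not needed.

## 4 Examples

**Example 1 (The start must be regularized).** Take $r=M=1$, $L=N$, $\rho_l=N^{-15/8}$ and the oracle thresholds. Then $U=W=N^{-1/2}\mathbf 1$, $\lambda=N^{-3/8}$, and the signal conditions in Theorem 3.1 of WLZ hold.

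Let $k=\lceil\sqrt N\rceil$. With probability tending to one, each node $i\le k$ has an edge $(i,j_i,l_i)$. Start from the unit vectors proportional to
$$
U+\tfrac1{20}\big(e_{j_1}+k^{-1/2}\mathbf 1_{\{j_1,\ldots,j_k\}}\big),\qquad W+\tfrac1{20}\big(e_{l_1}+k^{-1/2}\mathbf 1_{\{l_1,\ldots,l_k\}}\big),
$$
so that $d_0\le1/5$. The vector $y=Y_U$ is nonnegative, with $y_1\gtrsim1$ and $y_i\gtrsim N^{-1/2}$ for $i\le k$. By Proposition 3.2, $\sum_iy_i\le\sqrt N\lambda+\Theta(\mathcal E)\lesssim N^{1/8}$.

Now $\hat U^{(1)}$ is proportional to the vector with entries $y_i\wedge(\|y\|/\sqrt N)$. This vector has norm $\gtrsim N^{-1/4}$, while its inner product with $U$ is $O(N^{-3/8})$. Hence $d_1\to\sqrt2$ in probability, although $\nu_1/\lambda\to0$.

**Example 2 (The oracle ratios need not exist).** Take $L=N$ even, two equal layer groups, and two equal communities shared by both groups. Let $B_0^{(1)}=\operatorname{diag}(1,0)$ and $B_0^{(2)}=\operatorname{diag}(0,1)$, with densities $1/2$ and $1/4$.

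Then $\kappa=1$, $b=1/2$ and $\sigma_1=2\sigma_2\asymp N^{3/2}$, so all listed conditions in Theorem 3.2 of WLZ hold for the start $(U,W)$. Yet $W_{l1}=0$ throughout the second group. With probability tending to one, the iterates keep this block form, and the ratio step divides by zero for half of the layers.

## 5 Conclusion

The only uniform estimate needed for HINTS is a bound on $\Theta(\mathcal E)$, and contraction reduces it to a single random matrix. All other probabilistic estimates are direct cases of the matrix Bernstein inequality. Since the reduction uses only the independence and the variances of the slices, it may also shorten the analysis of other regularized tensor iterations.

## Supplementary Materials

### A.1 Standard Tools

We use three published results. Write $|\xi|_p=(\mathbb E|\xi|^p)^{1/p}$.

**(T1) Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $X_a$ be independent centered $p_1\times p_2$ matrices with $\|X_a\|\le B$. Let $v$ bound both $\|\sum\mathbb EX_aX_a^\top\|$ and $\|\sum\mathbb EX_a^\top X_a\|$. Then
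$$
\mathbb P\Big(\Big\|\sum X_a\Big\|\ge s\Big)\le(p_1+p_2)\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).
$$
If $p_1,p_2\le n^3$, it follows that $\|\sum X_a\|\lesssim\sqrt{v\log n}+B\log n$ with probability $1-n^{-5}$. Integrating the tail gives the same bound in the norm $|\cdot|_{\log n}$.

**(T2) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Section 6.1 and Theorem 4.12). Let $f_j$ be independent bounded processes indexed by $s$, let $\varepsilon_j$ be independent random signs, and let $p\ge1$. Then
$$
\Big|\sup_s\Big|\sum_j\big(|f_j(s)|-\mathbb E|f_j(s)|\big)\Big|\Big|_p
\le2\Big|\sup_s\Big|\sum_j\varepsilon_j|f_j(s)|\Big|\Big|_p
\le4\Big|\sup_s\Big|\sum_j\varepsilon_jf_j(s)\Big|\Big|_p .
$$

**(T3) Davis–Kahan inequality** (Yu et al., 2015, Corollary 1, applied to symmetric dilations). The leading left singular vectors of $Y$ and $Y_0$ differ, up to sign, by at most $4\|Y-Y_0\|/\{\sigma_1(Y_0)-\sigma_2(Y_0)\}$.

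We also need two elementary lemmas. The second is a variant of the usual $K$-means argument (Jin, 2015; Lei and Rinaldo, 2015).

**Lemma A.1.** *Let $X$ have $k$ orthonormal columns, and let $Y=X\Psi+F$ with $\|F\|<\sigma_k(\Psi)/2$. The top $k$ left singular vectors of $Y$ can be written as $\tilde X=XQ+FT$, where $\|T\|\le2/\sigma_k(\Psi)$ and $\|Q\|\le1+\|FT\|$. Moreover, $\operatorname d(\tilde X,X)\le2\|FT\|$.*

*Proof.* The singular value decomposition gives $\tilde X=YT$ with $\|T\|=1/\sigma_k(Y)\le2/\sigma_k(\Psi)$. Put $Q=\Psi T$. The singular values of $XQ=\tilde X-FT$ lie within $\|FT\|$ of one, so $Q$ is within $\|FT\|$ of an orthogonal matrix. ∎

**Lemma A.2.** *Let points $x_l$ have labels $g_l\in[k]$, each used at least $p_0$ times. Given centers $\mu_1,\ldots,\mu_k$, put $\zeta_m=\min_{m'\ne m}\|\mu_m-\mu_{m'}\|$ and $\Phi=\sum_l\|x_l-\mu_{g_l}\|^2$. If $64\Phi<p_0\min_m\zeta_m^2$, then, up to one permutation, $K$-means correctly labels every $l$ with $\|x_l-\mu_{g_l}\|\le\zeta_{g_l}/4$.*

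*Proof.* The optimal cost is at most $\Phi$, so the fitted centers satisfy $\sum_l\|\hat\mu_{\hat g_l}-\mu_{g_l}\|^2\le4\Phi$. Each $\mu_m$ therefore has a fitted center within $2\sqrt{\Phi/p_0}<\min_{m'}\zeta_{m'}/4$. These $k$ fitted centers are distinct, so there are no others. A point within $\zeta_m/4$ of $\mu_m$ is at distance less than $\zeta_m/2$ from the center matched to $\mu_m$, and more than $\zeta_m/2$ from the rest. ∎

### A.2 Proofs of the Propositions

**Proof of Proposition 3.1.** Since $\|\mathring Z\|_F^2=MN$, we have $\sigma_r^2(\mathring Z)\ge MN/(\kappa^2r)$. Up to orthogonal changes of basis,
$$
\mathcal C=\mathring{\mathcal B}_0\times_1\Lambda_Z\times_2\Lambda_Z\times_3\operatorname{diag}(\sqrt{\gamma_m}).
$$
Hence $\lambda\ge b\,\sigma_r^2(\mathring Z)\sqrt{\gamma_{\min}}$. The upper bounds on the row norms follow from
$$
\sigma_r(\mathring Z)\|u_i\|\le\|\mathring Z_{i,:}\|=\sqrt M,\qquad\lambda\|w_l\|\le\|\mathcal P_{:,:,l}\|_F\le N\rho_l .
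$$
The lower bounds follow from $\|U\|_F^2=r$ and $\|W\|_F^2=M$.

Now let $\lambda\ge\kappa r\eta$. The two bounds on $\delta_W$ give $\lambda\le N\rho_{\max}\sqrt n$, so $\kappa r\sqrt{\log n}\le N\sqrt{\rho_{\max}}$. This yields the bounds on $\log n$ and $\delta_U^2\log n$. Also $\delta_W\log n\le\eta^2/\lambda\le\eta$. Replacing the maxima in $\nu_1$ by sums gives
$$
\nu_1\le(\kappa\sqrt r+\kappa\sqrt r+\sqrt M+\kappa+1)\eta\le5\kappa\sqrt{r\vee M}\,\eta .\qquad∎
$$

**Proof of Proposition 3.2.** Split $\mathcal E$ into its parts on $i\le j$ and $i>j$. Since $\Theta$ is a norm, it suffices to bound one part $\mathcal X$. Its entries are independent, centered, bounded by one, and of variance at most $\rho_{\max}$.

Put $X_j=\mathcal X_{:,j,:}$. For unit vectors $x,z$, the variance bound gives $\mathbb E|x^\top X_jz|\le\sqrt{\rho_{\max}}$. With $p=\log n$, (T2) gives
$$
|\Theta(\mathcal X)|_p=\Big|\sup_{x,z}\sum_j|x^\top X_jz|\Big|_p\le N\sqrt{\rho_{\max}}+4\,\Big|\,\Big\|\sum_j\varepsilon_jX_j\Big\|\,\Big|_p .
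$$
Given the signs, apply (T1) to the summands $\varepsilon_j\mathcal X_{ijl}e_ie_l^\top$, with $B=1$ and $v=Nn\rho_{\max}$. This gives $|\Theta(\mathcal X)|_p\lesssim\sqrt N\eta+\log n$. By Markov's inequality, $\Theta(\mathcal X)\le e^5|\Theta(\mathcal X)|_p$ with probability at least $1-n^{-5}$. ∎

### A.3 Proof of Theorem 3.1

We take $C_0$ large. Implied constants depend only on $c_0$, and not on $C_0$.

**Step 1: one good event.** Consider a matrix $\sum_{i,j,l}\mathcal E_{ijl}\,xy^\top$, where $x,y$ are deterministic vectors depending on $(i,j,l)$. Then (T1) applies to each triangular part of $\mathcal E$, with
$$
B=\max\|x\|\|y\|,\qquad v=\Big\|\sum\rho_l\|y\|^2xx^\top\Big\|\vee\Big\|\sum\rho_l\|x\|^2yy^\top\Big\| .
$$
Put $v_0=N\sum_l\rho_l\|w_l\|^2$. The bounds in the table follow from $\sum_iu_iu_i^\top=I$ and $\sum_i\|u_i\|^2=r\le N\delta_U^2$. The fourth row defines $J$.

| Matrix | $x$ | $y$ | Bound on $v$ | Bound on $B$ |
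|---|---|---|---|---|
| $G_U=\mathbb M_1(\mathcal E\times_2U^\top\times_3W^\top)$ | $e_i$ | $u_j\otimes w_l$ | $v_0$ | $\delta_U\delta_W$ |
| $G_W=\mathbb M_3(\mathcal E\times_1U^\top\times_2U^\top)$ | $e_l$ | $u_i\otimes u_j$ | $r^2\rho_{\max}\vee\sum_l\rho_l$ | $\delta_U^2$ |
| $G'=\mathbb M_1(\mathcal E\times_3W^\top)$ | $e_i$ | $e_j\otimes w_l$ | $v_0$ | $\delta_W$ |
| $J$ | $u_i/\delta_U$ | $e_i\otimes u_j\otimes w_l$ | $v_0$ | $\delta_U\delta_W$ |
| row $l_0$ of $G_W$ | $\mathbb I(l=l_0)$ | $u_i\otimes u_j$ | $r^2\rho_{\max}$ | $\delta_U^2$ |

Combine these with the definition of $\nu_1$ and the two propositions. With probability $1-O(n^{-4})$,
$$
\begin{gathered}
\|G_U\|+\|G_W\|+\|J\|\lesssim\nu_1,\qquad\|G'\|\lesssim\kappa r\eta,\\
\|G_W\|_{2\to\infty}\lesssim\kappa r\eta/\sqrt n,\qquad\Theta(\mathcal E)\lesssim\sqrt N\eta .
\end{gathered}\tag{A.1}
$$
The rest of the proof is deterministic on this event.

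**Step 2: the power step.** Suppose inductively that $\hat U=\hat U^{(t-1)}$ and $\hat W=\hat W^{(t-1)}$ satisfy
$$
d:=d_{t-1}\le1/4,\qquad\|\hat U\|_{2\to\infty}\le2c_0\kappa\sqrt{r/N}.
$$
Rotating $\hat U$ and $\hat W$ does not change the left singular vectors of $Y_U$ and $Y_W$. We may therefore assume $\|\hat U-U\|\le d$ and $\|\hat W-W\|\le d$. Since $\|(I-UU^\top)\hat U\|\le d$, the singular values of $U^\top\hat U$ lie in $[\sqrt{1-d^2},1]$. The same holds for $W^\top\hat W$.

For $X\in\{U,W\}$, with $k\in\{r,M\}$ columns respectively, multilinearity gives
$$
Y_X=X\Psi_X+G_X+H_X .
$$
The signal factors are $\Psi_U=\mathbb M_1(\mathcal C)(U^\top\hat U\otimes W^\top\hat W)$ and $\Psi_W=\mathbb M_3(\mathcal C)(U^\top\hat U\otimes U^\top\hat U)$, so $\sigma_k(\Psi_X)\ge\lambda_X/2$. The remainders are
$$
\begin{aligned}
H_U&=\mathbb M_1\big(\mathcal E\times_2\hat U^\top\times_3(\hat W-W)^\top\big)+\mathbb M_1\big(\mathcal E\times_2(\hat U-U)^\top\times_3W^\top\big),\\
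H_W&=\mathbb M_3\big(\mathcal E\times_1(\hat U-U)^\top\times_2\hat U^\top\big)+\mathbb M_3\big(\mathcal E\times_1U^\top\times_2(\hat U-U)^\top\big).
\end{aligned}
$$

The second term of $H_U$ has norm at most $d\|G'\|$. Each of the other three terms consists of $r$ blocks side by side, one for each column $y$ of $\hat U$ or $U$. Each block has norm at most $d\|y\|_\infty\Theta(\mathcal E)$; for the last term this uses the symmetry of the layers. Thus (A.1) gives
$$
\|H_X\|\lesssim d\|G'\|+\sqrt r\cdot d\,\kappa\sqrt{r/N}\,\Theta(\mathcal E)\lesssim\kappa r\eta\,d .
$$
By (3.1), $\sqrt k\|H_X\|\lesssim\lambda d/C_0$. Put
$$
\epsilon_X=\frac{\nu_1+\lambda d/C_0}{\lambda_X}\le\frac6{C_0}.
$$
For large $C_0$, Lemma A.1 applies. Dropping the subscript $X$ from $G$, $H$ and $\epsilon$, it gives
$$
\begin{gathered}
\tilde X=XQ+GT+HT,\qquad\|T\|\le4/\lambda_X,\\
\|GT\|+\|HT\|_F+(\|Q\|-1)_++\operatorname d(\tilde X,X)\lesssim\epsilon .
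\end{gathered}\tag{A.2}
$$

**Step 3: regularization.** Let $\bar X$ be $\tilde X$ after its rows are shrunk. We claim that
$$
\|\bar X-\tilde X\|\lesssim\epsilon . \tag{A.3}
$$
For bounded $r$ and $M$ this is immediate, because shrinking is $1$-Lipschitz in the Frobenius norm and fixes every rotation $XO$. The rest of this step, and the last two rows of the table, serve only to avoid a factor $\sqrt k$.

Write $\bar X=(I-D)\tilde X$ with $D=\operatorname{diag}(\theta_i)$. Since the threshold is at least $\delta_X$,
$$
0\le\theta_i\le1\wedge\big(\|\tilde X_{i,:}\|/\delta_X-1\big)_+ .
$$
By (A.2), it suffices to show $\|DX\|\lesssim\epsilon$. Note that $\|DX\|$ is nondecreasing in each $\theta_i$.

*Nodes.* By (A.2),
$$
\theta_i\lesssim\epsilon+\delta_U^{-1}\big(\|G_{i,:}\|/\lambda_U+\|H_{i,:}T\|\big).
$$
Since $JJ^\top=\delta_U^{-2}\sum_i\|G_{i,:}\|^2u_iu_i^\top$, we get $\|DU\|\lesssim\epsilon+\|J\|/\lambda_U+\|HT\|_F\lesssim\epsilon$.

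*Layers.* Let $a_l=(G_{l,:}T)^\top$ and $q_m=Q^\top h_m$. By (A.1) and (3.1), $\|a_l\|\le L^{-1/2}\le\delta_W/\sqrt M$. For $g_l=m$, apply $s-1\le(s^2-1)/2$ to $s=\|\omega_lq_m+a_l\|/\delta_W$. Since $\omega_l\le\delta_W$, this gives
$$
\theta_l\lesssim\epsilon+\delta_W^{-1}\big(|a_l^\top q_m|+\|a_l\|/\sqrt M+\|H_{l,:}T\|\big).
$$
The $h_m$ are orthonormal, $\sum_{g_l=m}\omega_l^2=1$, and $GT$ has $M$ columns. Therefore
$$
\|DW\|=\max_m\Big(\sum_{g_l=m}\theta_l^2\omega_l^2\Big)^{1/2}\lesssim\epsilon+\|GT\|\|Q\|+\frac{\|GT\|_F}{\sqrt M}+\|HT\|_F\lesssim\epsilon .
$$
This proves (A.3).

**Step 4: induction.** By (A.3), the singular values of $\bar X$ are $1+O(\epsilon)$. Orthonormalization thus moves $\bar X$ by $O(\epsilon)$ and at most doubles its row norms. So $\hat U^{(t)}$ satisfies the required row bound, and
$$
\|\hat X^{(t)}-\tilde X\|+\operatorname d(\hat X^{(t)},X)\lesssim\epsilon_X . \tag{A.4}
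$$
Hence $d_t\le C\nu_1/\lambda+Cd_{t-1}/C_0$. For $C_0\ge24C$, this gives both the stated recursion and $d_t\le1/4$, closing the induction. Summing the recursion gives $d_t\le2^{-t}d_0+2C\nu_1/\lambda$. ∎

### A.4 Proof of Theorem 3.2

Assume $M\ge2$, since otherwise there is nothing to prove. Work on the event (A.1), with the notation above for the last iteration. Then $d=d_{t-1}\lesssim\nu_1/\lambda$. Put $\epsilon=\nu_1/\sigma_M$. By (A.4), the output $\hat W$ satisfies, for some orthogonal $O$,
$$
\hat W=WO+\Delta,\qquad\|\Delta\|+\|\hat W-\tilde W\|\lesssim\epsilon .
$$
We compare $\hat S_l$ with the ratios of $WO$. These are still constant within groups, so $O$ causes no clustering error. The spectral gap is needed only to keep the denominators away from zero.

**Step 1: the denominators.** By Step 2 of Section A.3, $U^\top\hat U^{(t-1)}$ is within $d^2$ of an orthogonal matrix $O'$. Also $\sigma_1\le\|\mathcal P\|_F\le N\sqrt{M\gamma_{\max}}\lesssim\kappa^2b^{-1}r\lambda$, so (3.4) gives $d^2\sigma_1=o(\nu_1)$. Hence
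$$
\|Y_W-W\mathbb M_3(\mathcal C)(O'\otimes O')\|\le2d^2\sigma_1+\|G_W\|+\|H_W\|\lesssim\nu_1 .
$$
The subtracted matrix has singular values $\sigma_1,\ldots,\sigma_M$ and leading left singular vector $We_1$. By (T3) and (3.4),
$$
\min_\pm\|Oe_1\pm e_1\|\lesssim\epsilon+\frac{\nu_1}{\sigma_1-\sigma_2}=o(M^{-1/2}).
$$
Put $f_m=O^\top h_m$ and $\alpha_m=|f_{m1}|$. For $g_l=m$ we have $h_{m1}^{-2}=1+\|S_l\|^2\lesssim M$. It follows that $\alpha_m\gtrsim M^{-1/2}$.

**Step 2: the centers.** Let $s_m=(f_m)_{2:M}/f_{m1}$, and let $\mu_m$ be its projection onto the ball of radius $\sqrt{M\log L}$. Since the $f_m$ are orthonormal,
$$
\|s_m\|^2=\alpha_m^{-2}-1,\qquad s_m^\top s_{m'}=-1\quad(m\ne m').
$$
If the projection moves neither point, then $\|\mu_m-\mu_{m'}\|^2=\alpha_m^{-2}+\alpha_{m'}^{-2}$. Otherwise the obtuse angle gives $\|\mu_m-\mu_{m'}\|^2\ge M\log L\gtrsim\alpha_m^{-2}$. In the notation of Lemma A.2, therefore, $\zeta_m\ge c_1/\alpha_m\ge c_1$ for a constant $c_1\in(0,1]$.

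**Step 3: counting errors.** For $g_l=m$, row $l$ of $\hat W$ is $\omega_lf_m^\top+\Delta_{l,:}$. Put
$$
\xi_l=\omega_l^{-1}\big(\|\Delta_{l,:}\|+|\Delta_{l1}|/\alpha_m\big).
$$
Since $\omega_l^{-2}\le\tau^2L_{\max}\lesssim\tau^2L/M$,
$$
\sum_l\xi_l^2\lesssim\frac{\tau^2L}M\big(\|\Delta\|_F^2+M\|\Delta e_1\|^2\big)\lesssim\tau^2L\epsilon^2 . \tag{A.5}
$$

If $\xi_l\le1/2$, then $|\hat W_{l1}|\ge\omega_l\alpha_m/2$. Projection is $1$-Lipschitz, so
$$
\|\hat S_l-\mu_m\|\le\frac{\|\Delta_{l,2:M}-\Delta_{l1}s_m^\top\|}{|\hat W_{l1}|}\le\frac{2\xi_l}{\alpha_m}. \tag{A.6}
$$
If $\xi_l>1/2$, we use only $\|\hat S_l-\mu_m\|\le2\sqrt{M\log L}$; a row with zero denominator may be assigned any point of the ball. In both cases $\|\hat S_l-\mu_m\|^2\lesssim\xi_l^2M\log L$. By (A.5) and (3.4),
$$
\Phi\lesssim\tau^2\epsilon^2LM\log L=o(L/M).
$$
Lemma A.2 therefore applies. By (A.6), every layer with $\xi_l\le c_1/8$ is labeled correctly. By (A.5), there are $O(\tau^2L\epsilon^2)$ other layers. ∎

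### A.5 Proof of Theorem 3.3

By (T1), with probability $1-O(n^{-4})$, for all $l$ and $m$,
$$
\|\mathcal A_{:,:,l}\|\lesssim N\rho_{\max}+\log n,\qquad\Big\|\sum_{g_l=m}\mathcal E_{:,:,l}\Big\|\lesssim\sqrt{NL_m\bar\rho_m\log n}+\log n .
$$

Fix $m$. We may assume that $R_m$ is below a small constant, since the local bound is otherwise trivial. Then $\beta_m^2\le R_m\le1$, because $\sigma_{\min}^2(B_0^{(m)})\le K_m$. After relabeling, at most $L\operatorname{err}_L\lesssim ML_m\operatorname{err}_L$ layers are misassigned. Therefore
$$
\Big\|\sum_{\hat g_l=m}\mathcal A_{:,:,l}-L_m\bar\rho_m\Omega_m\Big\|\lesssim NL_m\bar\rho_m\beta_m .
$$

Let $X$ be $Z_m$ with normalized columns. Its distinct rows are at squared distance at least $2/N^{(m)}_{\max}$, and $\sigma_{K_m}(\Omega_m)\ge N^{(m)}_{\min}\sigma_{\min}(B_0^{(m)})$. By Lemma A.1, the top $K_m$ singular vectors differ from a rotation of $X$ by $\Phi\lesssim R_mN^{(m)}_{\min}/N^{(m)}_{\max}$ in squared Frobenius norm. Lemma A.2 applies and leaves at most $8\Phi N^{(m)}_{\max}\lesssim NR_m$ wrong nodes.

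For the global labels, let $q\lesssim N\sum_mR_m$ be the number of nodes with a wrong pattern. Every discarded group with a true pattern can be paired with a distinct retained group with a false pattern, which is at least as large. Groups with false patterns contain at most $q$ nodes in total. Hence merging affects at most $q$ nodes with correct patterns, and $\operatorname{err}(c,\hat c)\le2q/N$. ∎
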